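# Why Double Rounding is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Software simulations of low-precision hardware often round twice, first to a wide format and then to the target. Saiki, Zorn, Richey, and Tatlock recently gave conditions under which this is harmless for binary fixed- and floating-point formats. Six of the sixteen pairings of four rounding modes are correct, provided that the wide format contains a suitable extension of the target and that the two treat overflow and special values compatibly. Rounding to odd twice also requires an intermediate precision of at least two bits. Their proof counts digits, treats the six pairings in turn, and then revisits them for overflow.

We give a shorter proof under the same hypotheses. We describe a rounding by its *cuts*, the sets of inputs whose result is at most a given value. Double rounding is harmless when each cut of the final rounding is a cut of the intermediate one. A four-row table and one parity argument then give all six rules, including overflow. The same table recovers the authors' negative results for the other ten pairings.

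## 1 Introduction

Machine learning hardware uses many small number formats, and simulating each with its own arithmetic routines is expensive. A cheaper method computes in one wide format and rounds the answer again. This method is faithful only if the first rounding never changes the outcome of the second.

Saiki et al. [1] give six rules that guarantee this. The rules cover fixed point and floating point, subnormals, one-bit precision, overflow, and special values. Each premise is an inclusion between two formats.

The premises concern sets of values, but the proof concerns digits. It develops three lemmas on the digits that a rounding retains and gives one argument for each rule. Those arguments assume that nothing overflows, so a further analysis, with three different thresholds, removes that assumption. Earlier proofs [2, 3, 4, 5] cover only some of these modes or formats. Can a single argument give the whole theorem?

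Our argument replaces the question "what does $x$ round to?" with the questions "does $x$ round to at most $a$?", one for each target value $a$. Each is answered by membership in an interval, which can be read from the definition of the mode. Overflow is the question for the largest $a$, so it needs no separate analysis.

Our contributions are these:

- We tabulate these intervals, or *cuts*, for each mode (Section 4), and show that an intermediate rounding preserves exactly those that are also its own cuts (Section 5.1).
- We derive the six rules of [1], with their premises unchanged, by one argument that includes overflow (Theorem 5.3). Special values follow as in [1] (Corollary 5.4).
- We read the ten failures from the same table. As in [1], these assume nested formats, a positive even target value below the maximum, and, when both roundings are to nearest, an extra intermediate bit (Theorem 5.5).

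Section 2 works an example, and Section 3 fixes definitions. Section 6 states the limits of the paper, and Section 7 credits the ideas we build on. Appendix A holds the remaining proofs, which use no outside results.

## 2 Overview

Suppose the target holds the integers from $-3$ to $3$ and rounds to nearest, ties to even. The nonnegative inputs that round to at most $0$, $1$, $2$, and $3$ form the intervals

$$[0,\tfrac12],\qquad [0,\tfrac32),\qquad [0,\tfrac52],\qquad [0,\tfrac72).$$

The first interval that contains $x$ determines the result, and $x$ overflows when none contains it. An intermediate rounding must therefore never move an input into or out of one of them.

Let the intermediate values be the multiples of $1/4$. If we round to these by choosing the nearest, the corresponding intervals end at odd multiples of $1/8$. None of our four is among them, and double rounding fails: $0.6$ goes to $1/2$ and then to $0$, although it rounds directly to $1$.

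If we round to odd instead, the corresponding intervals include both $[0,t)$ and $[0,t]$ for every positive multiple $t$ of $1/2$. All four of ours are present. A rounding preserves its own intervals because it is idempotent, so this intermediate preserves both the result and the decision to overflow.

## 3 What is a Rounding?

We use the model of [1], writing $e$ for its parameter $exp$.

### 3.1 Number Formats

Let $p\in\mathbb Z_{\ge1}\cup\{\infty\}$ and $e\in\mathbb Z\cup\{-\infty\}$, where $e=-\infty$ requires $2\le p<\infty$. These parameters define a *grid* of values

$$G(p,e)=\{\pm n2^j : n,j\in\mathbb Z,\ 0\le n<2^p,\ j\ge e\}.$$

Allowing $n=2^p$ adds no values, and a grid can accumulate only at $0$. A *format* is

$$\mathcal A(p,e,b,S)=\bigl(G(p,e)\cap[-b,b]\bigr)\cup S,$$

where $b$ is a positive grid value or $\infty$, and $S\subseteq\{+\infty,-\infty,\mathrm{NaN}\}$ lists the *special values*.

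*Gaps.* Let $a\ge0$ be a grid value, with $a>0$ if $e=-\infty$. Write $a=nq$, where $q=2^j$ is as small as the definition permits. Either $j=e$ or $n\ge2^{p-1}$, so every larger value is a multiple of $q$. The successor of $a$ and the midpoint of the *gap* above $a$ are therefore

$$a^+=(n+1)q,\qquad m(a)=(2n+1)q/2. \tag{1}$$

These are $\mathrm{next}_{p,e}(a)$ and $\mathrm{next}_{p+1,e-1}(a)$ in [1], since in $G(p+1,e-1)$ the form of $a$ is $(2n)(q/2)$.

*Parity.* Zero is even, and $-a$ has the parity of $a$. If $p\ge2$, then $a$ has the parity of $n$. If $p=1$, parities alternate upward from zero. Thus adjacent values have opposite parities, and

$$a^+\text{ is even}\ \Longrightarrow\ n+1\text{ is even},\qquad\text{with equivalence when }p\ge2. \tag{2}$$

Indeed, for $p\ge2$ the significand of $a^+$ is $n+1$, except that $2^p$ becomes $2^{p-1}$, which is still even. For $p=1$ we have $n=1$ unless $a=0$, and $0^+$ is odd.

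### 3.2 Rounding

A *grid rounding* $r$ fixes each grid value and sends each point of a gap to one of its ends. The *mode* selects the end:

- RTZ selects the end closer to zero.
- RAZ selects the end farther from zero.
- RTO selects the odd end.
- RNE selects the end nearer the input, or the even end in a tie.

In each mode, $r\circ r=r$ and $r(-x)=-r(x)$.

Rounding to a format $F$ also takes maps $\sigma:\{\pm\infty,\mathrm{NaN}\}\to F$ and $\omega:\{\pm1\}\to F$. It is given by

$$R(x)=\begin{cases}\sigma(x)&\text{if $x$ is special},\\ \omega(\operatorname{sgn} r(x))&\text{if $x$ is real and }|r(x)|>b,\\ r(x)&\text{otherwise}.\end{cases}$$

The middle case is *overflow*.

### 3.3 Double Rounding

Subscript $1$ denotes the target and subscript $2$ the intermediate. The format $F_i=\mathcal A(p_i,e_i,b_i,S_i)$ has grid $G_i$, mode $rm_i$, and roundings $r_i$ and $R_i$. For real $x$, we write

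$$y=r_1(x),\qquad z=r_2(x),\qquad w=r_1(z).$$

The intermediate is *safe*, written $\langle F_1,rm_1\rangle\rhd\langle F_2,rm_2\rangle$, if every real $x$ satisfies one of two conditions:

- **Agreement:** $y=w$, $|y|\le b_1$, and $|z|\le b_2$.
- **Joint overflow:** $|y|>b_1$, and either $|z|>b_2$ or $|w|>b_1$.

The double rounding is *correct* if $R_1\circ R_2=R_1$ on all real and special inputs.

## 4 Unifying Rounding Modes

The *cut* of a grid rounding $r$ at a grid value $a\ge0$ is

$$C(a)=\{x\ge0 : r(x)\le a\}.$$

If $e=-\infty$, then $C(0)=\{0\}$ in every mode. Every other cut contains $[0,a]$ and lies in $[0,a^+)$. The mode decides how much of the gap belongs to it, which gives Table 1.

**Table 1.** The cuts of each mode.

| Mode | $C(a)$ | Resulting cuts |
|---|---|---|
| RTZ | $[0,a^+)$ | $[0,t)$ for every value $t>0$ |
| RAZ | $[0,a]$ | $[0,t]$ for every value $t\ge0$ |
| RTO | $[0,a]$ if $a$ is even; $[0,a^+)$ if $a$ is odd | $\{0\}$, and both $[0,t)$ and $[0,t]$ for every even value $t>0$ |
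| RNE | $[0,m(a)]$ if $a$ is even; $[0,m(a))$ if $a$ is odd | one of $[0,t)$ and $[0,t]$ for every midpoint $t>0$ |

Only RTO offers both an open and a closed cut at the same point. This is why it can precede all four modes.

## 5 Cut Containment and Correct Double Rounding

We first reduce double rounding to a comparison of cuts, and then make the comparison for each pairing of modes.

### 5.1 Cut Containment

Write $C_i$ for the cuts of $r_i$.

**Lemma 5.1.** *Let $a\ge0$ be a value of $G_1$. Then $C_1(a)$ is a cut of $r_2$ if and only if, for every $x\ge0$,*

$$y\le a\iff w\le a.$$

*Proof.* Put $C=C_1(a)$. The displayed condition says that $x\in C\iff r_2(x)\in C$. If $C$ is a cut of $r_2$, this holds because $r_2\circ r_2=r_2$. Conversely, if it holds, then $C=C_2(c)$, where $c$ is the largest value of $G_2$ in the interval $C$. ∎

### 5.2 Correct Double Rounding

When the intermediate mode is RTO, Table 1 asks us to show that certain points are even. Two membership tests suffice.

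**Lemma 5.2.** *Let $G$ be a grid with $p\ge2$, let $h$ be a power of two, and let $t$ be a positive multiple of $2h$. If $t$ and $t-h$ lie in $G$, then $t$ is even in $G$.*

Table 2 lists the first six rules of [1, Figure 8]. Each extends the target by $k$ bits and changes its bound to $B$.

**Table 2.** The six rules, named $rm_2$-$rm_1$. If $b_1=\infty$, then $B=\infty$.

| Rule | $k$ | $B$ | Side condition |
|---|---|---|---|
| RTZ-RTZ | 0 | $b_1^+$ | none |
| RAZ-RAZ | 0 | $b_1$ | none |
| RTO-RTO | 0 | $b_1^+$ | $p_2\ge2$ |
| RTO-RTZ | 1 | $b_1^+$ | none |
| RTO-RAZ | 1 | $b_1^+$ | none |
| RTO-RNE | 2 | $m(b_1)$ | none |

Here $b_1^+$ and $m(b_1)$ are taken in $G_1$.

**Theorem 5.3** (Saiki et al.). *Fix a row of Table 2 and assume its side condition. If*

$$P:=\mathcal A(p_1+k,\ e_1-k,\ B,\ S_1)\subseteq F_2,$$

*then $\langle F_1,rm_1\rangle\rhd\langle F_2,rm_2\rangle$. The last row holds for any tie-breaking rule in the final rounding.*

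Their seventh rule passes from safety to correctness.

**Corollary 5.4.** *If $\langle F_1,rm_1\rangle\rhd\langle F_2,rm_2\rangle$, $R_1\circ\sigma_2=\sigma_1$, and $R_1\circ\omega_2=\omega_1$, then $R_1\circ R_2=R_1$.*

In the remaining pairings, the intermediate lacks a cut that the target needs, however wide its format is.

**Theorem 5.5** (Saiki et al.). *Fix one of the ten pairings absent from Table 2. Suppose that $F_1\subseteq F_2$ and that $F_1$ has an even value $u$ with $0<u<b_1$. For RNE-RNE, suppose also that $\mathcal A(p_1+1,e_1-1,b_1,\emptyset)\subseteq F_2$. Then $y\ne w$ for some real $x$ on which none of the three roundings overflows.*

## 6 Limitations and Future Work

We reprove the double rounding results of [1]. We neither use nor reprove its parameter test for format containment or its format inference rules. We inherit its model, which has radix two, symmetric bounds, and a single zero. The proofs in [1] are checked in Lean, whereas ours have not been mechanized.

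Lemma 5.1 uses only the order of the values. It may therefore help with formats of varying precision, for which Table 1 and the parity argument would need to be revisited.

## 7 Related Work

*Double rounding.* Theorems 5.3 and 5.5 and Corollary 5.4 are due to Saiki et al. [1], and our proof of the corollary is essentially theirs. The composition of like directed roundings is classical [6] and already has a short proof in [1]. Our savings lie in the four RTO rules and in overflow. We do not count retained digits, convert a format inclusion into an inequality between digit counts, or compare the roundings gap by gap. One application of Lemma 5.2 serves all four rules, and the cut at $b_1$ replaces the overflow analysis.

*Round to odd.* Boldo and Melquiond [2] prove that RTO with two extra bits may precede rounding to nearest, and Flocq [3] mechanizes this for generic formats without an upper bound. Russinoff [4] proves composition identities for odd rounding with unbounded exponents. It is well known that RTO returns an even value only on an exact input; see [7] for a recent account. The RTO row of Table 1 expresses this fact.

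*Rounding intervals.* The idea of comparing the regions on which roundings are constant is not ours. Even and Paul [8] justify sticky bits through classes of real numbers that round alike. Lim and Nagarakatte [5] are closest to our viewpoint: they illustrate that each RTO interval lies within the rounding intervals of narrower formats. Their proof works with bit strings and assumes two extra bits and equal exponent widths. In signal processing, nested decision thresholds underlie embedded quantization [9] and perfect requantization [10].

Lemma 5.1 is an elementary form of this principle. Our contribution is to apply it to one-sided intervals, recording whether each is open or closed, and to obtain the required parities directly from a bounded format inclusion.

## 8 Conclusion

The double rounding rules of Saiki et al. follow from comparing cuts. Each directed mode supplies cuts of its own kind, while RTO supplies both kinds at its even values. The zero, one, or two extra bits in the RTO premises make the endpoints of the target's cuts even. Since the last target cut decides overflow, the same argument covers bounded formats.

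## A Proofs

### A.1 Correct Double Rounding

*Proof of Lemma 5.2.* The gap of $G$ just below $t$ has length $q\le h$, because $t-h\in G$. Both lengths are powers of two, so $t/q$ is an even integer. By (1) and (2), $t$ is even. ∎

*Proof of Theorem 5.3.* Fix $a\in G_1$ with $0\le a\le b_1$, and let $t$ be the right endpoint of $C_1(a)$. Tables 1 and 2 give $t\le B$. We claim that $C_1(a)$ is a cut of $r_2$.

If $a=0$ and $e_1=-\infty$, then $P\subseteq F_2$ forces $e_2=-\infty$, so $C_1(0)=\{0\}=C_2(0)$. Otherwise Table 1 applies. For RTZ-RTZ and RAZ-RAZ, it suffices that $t\in G_2$, and this holds because $t\in P$.

For the four RTO rules, it suffices that $t$ be an even value of $G_2$. This is clear if $t=0$. If $t>0$, take the gap of $G_1$ with $nq<t\le(n+1)q$, as in (1), and put $h=q/2^k$. Then $t$ is a multiple of $2h$:

- For final mode RTO, $t=(n+1)h$ is even in $G_1$, so $n+1$ is even by (2).
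- For final mode RTZ or RAZ, $t=(n+1)q=(n+1)\cdot2h$.
- For final mode RNE, $t=(2n+1)q/2=(2n+1)\cdot2h$.

Both $t$ and $t-h$ are nonnegative multiples of $h\ge2^{e_1-k}$, and neither exceeds $2^{p_1+k}h$ or $B$. Hence both lie in $P\subseteq F_2$.

We also have $p_2\ge2$. For $k=0$ this is the side condition. For $k\ge1$, the format $P$ contains the midpoint above any positive value of $F_1$, and by (1) that midpoint is not a power of two. Lemma 5.2 now shows that $t$ is even in $G_2$, proving the claim.

To deduce safety, take $x\ge0$; negative inputs follow by symmetry. Put $a=\min(y,w)$. If $a>b_1$, we have joint overflow. Otherwise the claim and Lemma 5.1 give $y=w=a\le b_1$. Moreover $z\in C_1(a)$, so $z\le B$, and $B\le b_2$ because $P\subseteq F_2$. Thus we have agreement.

A different tie-breaking rule changes only whether $C_1(a)$ contains its endpoint, which the RTO argument never uses. For negative inputs, apply that argument to $x\mapsto-r_1(-x)$, which also rounds to nearest. ∎

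*Proof of Corollary 5.4.* On special inputs, the conclusion is the hypothesis $R_1\circ\sigma_2=\sigma_1$. Under agreement, both sides equal $y$. Under joint overflow, put $s=\operatorname{sgn}x$, so that $R_1(x)=\omega_1(s)$. If $|z|>b_2$, then $R_1(R_2(x))=R_1(\omega_2(s))=\omega_1(s)$. Otherwise $|w|>b_1$, and $R_1(R_2(x))=R_1(z)=\omega_1(s)$. ∎

### A.2 The Other Ten Pairings

*Proof of Theorem 5.5.* The neighbors $u^-<u<u^+$ of $u$ are odd, hence positive, and all three values lie in $F_1\subseteq F_2$. Table 1 gives a cut of $r_1$ that $r_2$ lacks:

- If $rm_2=\mathrm{RTZ}$, the final mode is RAZ, RTO, or RNE. Then $C_1(u)$ contains its positive right endpoint, which no RTZ cut does.
- If $rm_2=\mathrm{RAZ}$, the final mode is RTZ, RTO, or RNE. Then $C_1(u^-)$ omits its right endpoint, which no RAZ cut does.
- If $rm_2=\mathrm{RNE}$, then $C_1(u^-)$ ends at $u^-$ or $u$, or at $m(u^-)$ when the final mode is RNE. By hypothesis this endpoint is a positive value of $G_2$. No cut of $r_2$ ends at such a value.

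By Lemma 5.1, some $x\ge0$ has $y\ne w$ and $\min(y,w)\le u$. Since $u^+$ lies in both grids, neither rounding carries a point past it. If $x\ge u^+$, we would have $y,w\ge u^+$, a contradiction. Hence $x<u^+$, and $y,z,w\le u^+\le\min(b_1,b_2)$, so nothing overflows. ∎
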